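\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,pifont}
\usepackage[colorlinks]{hyperref}

\newcommand{\yes}{\checkmark}
\newcommand{\no}{\ding{55}}
\newcommand{\n}[1]{\overline{#1}}
\newcommand{\xparagraph}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lit}{Lit}
\DeclareMathOperator{\VE}{VE}
\newcommand{\Aut}{\operatorname{Aut}_{\mathrm{syn}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\title{Preprocessing and Symmetry in SAT:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simplifying a CNF formula can both destroy and create symmetries.
Anders (SAT 2022) classified nine preprocessing techniques according to three properties that describe these effects.
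We give a short, self-contained proof of 26 of the 27 entries of his classification.
The remaining entry says that eliminating whole orbits of variables preserves syntactic symmetry.
As stated it is false, and we give a counterexample with seven clauses.
We prove that it becomes true when subsumed clauses are removed afterwards.
No such removal is needed when only asymmetrical variables are eliminated, as in Anders's preprocessor.
The proof imports no confluence theorems, and a single identity replaces the analysis of resolution derivations.
\end{abstract}

\section{Introduction}
Symmetry detection for SAT usually works on the clauses of a formula, and preprocessing rewrites these clauses.
Before combining the two, one should therefore know which simplifications leave symmetries intact.
Anders~\cite{A} studied this question for the standard techniques.
His main theoretical result is a classification \cite[Table~2]{A}, on which he bases a preprocessor.
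More recently, Van Caudenberg, Anders and Bogaerts~\cite{VAB} took a different route, passing explicit symmetry information along through transformations.

The proof in \cite{A} has three ingredients.
Four rules are handled by a lemma on confluent, isomorphism-invariant transformations, with confluence taken from \cite{HJLSB,JBH}.
Variable elimination is handled by recursively mirroring resolution derivations under a symmetry.
The negative entries rest on six separate formulas, one of which is followed through three eliminations.

The argument for variable elimination also assumes that the clauses produced do not depend on the order of elimination.
In general, this holds only up to subsumption, in which form it is a theorem of Kullmann and Luckhardt (see \cite[Lemma~28]{KZ}).
The difference affects one entry of the classification.

\xparagraph{Contribution.}
We give a simpler proof of the classification and correct this entry.
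The three properties are those of \cite{A}.
Roughly, a transformation is \emph{symmetry-preserving} (SP) if syntactic symmetries of the input survive syntactically.
It is \emph{weakly symmetry-preserving} (WSP) if those that stabilize the remaining variables survive semantically.
It is \emph{symmetry-lifting} (SL) if semantic symmetries of the output are valid for the input.
Section~\ref{sec:trans} defines the properties and the rules.

\begin{theorem}\label{thm:main}
Each transformation in Table~\ref{tab} has the properties marked \yes{} and lacks those marked \no.
Moreover, symmetric variable elimination without subsumption is SP when restricted to steps in which every eliminated variable is asymmetrical, or in which all orders of elimination give the same formula.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|l|}\hline
transformation & SP & WSP & SL & proved in\\\hline
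exhaustive subsumption & \yes & \yes & \yes & \ref{lem:equiv}, \ref{lem:direct}\\
self-subsumption & \no & \yes & \yes & \ref{lem:equiv}, \ref{lem:three}\\
simultaneous self-subsumption & \yes & \yes & \yes & \ref{lem:equiv}, \ref{lem:direct}\\
adding learned clauses & \no & \yes & \yes & \ref{lem:equiv}, \ref{lem:three}\\
exhaustive unit & \yes & \yes & \yes & \ref{lem:unit}\\
exhaustive pure & \yes & \yes & \no & \ref{lem:bce}, \ref{lem:cycle}\\
exhaustive blocked clause elimination & \yes & \yes & \no & \ref{lem:bce}, \ref{lem:cycle}\\
bounded variable elimination & \no & \yes & \no & \ref{cor:ve}, \ref{lem:cycle}\\
symmetric variable elimination & \no\rlap{$^\dagger$} & \yes & \no & \ref{cor:ve}, \ref{lem:false}, \ref{lem:cycle}\\\hline
\quad followed by exhaustive subsumption & \yes & \yes & \no & \ref{cor:ve}, \ref{lem:cycle}\\\hline
\end{tabular}
\caption{The first nine rows agree with \cite[Table~2]{A}, except that the entry marked $\dagger$ is positive there. The last row is the repaired rule. The last column gives statement numbers in this paper.}\label{tab}
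\end{table}

\xparagraph{Proof Outline.}
The main simplification concerns variable elimination.
We do not ask which clauses it derives, but which clauses \emph{contain} a derived clause.
This can be read off the input formula, with no reference to derivations or to an order.
It follows that a symmetry stabilizing the eliminated variables permutes the minimal clauses of the output, which gives all positive entries in the last three rows.
For unit, pure and blocked clause elimination, we compare the end of a run with its image under a symmetry and obtain an inclusion between two finite sets of equal size.
All negative entries of \cite{A} come from a formula with three clauses and a cycle of implications.

Several ingredients are known.
Lemma~\ref{lem:equiv}, the treatment of simultaneous self-subsumption and the lifting argument for unit are condensed from \cite{A}, which also has the idea of refuting SL by attaching a pure literal.
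The monotonicity arguments in Lemmas~\ref{lem:unit} and~\ref{lem:bce} are the standard reasons why those rules are confluent \cite{HJLSB,JBH}.
Identity~\eqref{eq:one} is the correctness argument of Davis and Putnam~\cite{DP} applied to partial assignments, and iterating it reproves the theorem of Kullmann and Luckhardt.
Everything we use is proved below.

\section{Formulas and Their Symmetries}
We first fix notation, mostly following \cite{A}.

\xparagraph{SAT.}
A \emph{clause} is a finite set of literals, and a \emph{formula} is a finite set of clauses.
The variables occurring in $F$ form the set $\Var(F)$.
We write $\Lit(V)$ for the positive and negative literals over a set $V$ of variables, and $\Lit(F)$ for $\Lit(\Var(F))$.
Tautologies may either be allowed as clauses or be banned throughout, in which case tautological resolvents are discarded.
All results hold under both conventions.

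An \emph{assignment} $\sigma$ is a set of literals without a complementary pair, also read as their conjunction.
The formula $F[\sigma]$ arises by deleting the clauses that meet $\sigma$ and removing the negations of literals of $\sigma$ from the others.
Logical equivalence is denoted by $\equiv$.
We say that $F$ \emph{covers} a clause $C$ if some clause of $F$ is a subset of $C$.
The inclusion-minimal clauses of $F$ form the formula $\min F$, and $\min F\equiv F$.

\xparagraph{Symmetry.}
A \emph{renaming} of $F$ is a permutation $\varphi$ of $\Lit(F)$ that commutes with negation.
It acts elementwise on clauses, formulas and assignments, and it respects $\equiv$.
It is a \emph{syntactic symmetry} if $\varphi(F)=F$, and a \emph{semantic symmetry} if $\varphi(F)\equiv F$, that is, if it permutes the models of $F$.
The syntactic symmetries form a group $\Aut(F)$.
Ignoring signs, this group acts on $\Var(F)$, and \emph{orbits} refer to this action.
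A variable is \emph{asymmetrical} if it is alone in its orbit.

\section{Symmetry under Transformations}\label{sec:trans}
A \emph{transformation} turns a formula $F$, possibly nondeterministically, into a formula $F'$ with $\Var(F')\subseteq\Var(F)$.
It is applied \emph{exhaustively} if it is repeated until no step changes the formula.
The following spells out \cite[Definitions~2--4]{A} element by element.

\begin{definition}
A transformation is SP, WSP or SL if the respective condition holds for every input $F$ and every possible output $F'$.
\begin{description}
\item[SP:] Every $\varphi\in\Aut(F)$ stabilizes the set $\Lit(F')$ and restricts to a syntactic symmetry of $F'$.
\item[WSP:] Every $\varphi\in\Aut(F)$ that stabilizes the set $\Lit(F')$ restricts to a semantic symmetry of $F'$.
\item[SL:] Every semantic symmetry of $F'$, extended by the identity, is a semantic symmetry of $F$.
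\end{description}
\end{definition}

Since $F'$ determines $\Lit(F')$, the condition for SP just says that
\[\varphi(F')=F'\quad\text{for all }\varphi\in\Aut(F).\]
We always use it in this form.
Note also that SP implies WSP.

\subsection{Rules that Preserve Equivalence}
\emph{Subsumption} deletes a clause that properly contains another clause.
Call a literal $l$ of a clause $C\in F$ \emph{removable} if $F$ has a clause $D\cup\{\n l\}$ with $D\subset C\setminus\{l\}$.
(It will not matter whether this inclusion must be proper.)
\emph{Self-subsumption}~\cite{EB} deletes a removable literal from its clause.
\emph{Simultaneous self-subsumption}~\cite{A} does so at once in all clauses of $F$ that have exactly one removable literal.
\emph{Learning} adds clauses derivable by resolution.

\begin{lemma}\label{lem:equiv}
Any sequence of applications of these four rules is WSP and SL.
\end{lemma}
\begin{proof}
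In each step, every new clause is implied by the old formula, and every old clause is covered by the new formula.
Hence $F\equiv F'$, and so $\varphi(F)\equiv\varphi(F')$ for every renaming $\varphi$ of $F$.
Thus $\varphi(F)\equiv F$ if and only if $\varphi(F')\equiv F'$.
The two directions give WSP and SL.
\end{proof}

\begin{lemma}\label{lem:direct}
Exhaustive subsumption and simultaneous self-subsumption are SP.
\end{lemma}
\begin{proof}
Let $\varphi\in\Aut(F)$.
Subsumption never deletes a clause of $\min F$, so it stops exactly at $\min F$, which $\varphi$ preserves.
For the second rule, $l$ is removable from $C$ if and only if $\varphi(l)$ is removable from $\varphi(C)$.
So if $C$ becomes $C'$, then $\varphi(C)$ becomes $\varphi(C')$.
\end{proof}

\begin{lemma}\label{lem:three}
Learning is not SP. Neither is self-subsumption, even when applied exhaustively, with or without subsumption.
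\end{lemma}
\begin{proof}
Exchanging $x$ and $y$ is a syntactic symmetry of $(x\vee y\vee a)\wedge(\n x\vee y)\wedge(x\vee\n y)$.
Learning can add $(y\vee a)$.
Self-subsumption can shorten the first clause to $(y\vee a)$, after which neither it nor subsumption applies.
Both results contain $(y\vee a)$ but not $(x\vee a)$.
\end{proof}

\subsection{Rules that Preserve Satisfiability}
The remaining rules may change the set of models.
We prove the positive entries first and then give the counterexamples.

\xparagraph{Unit.}
The \emph{unit} rule replaces a formula $G$ containing a clause $\{l\}$ by $G[\{l\}]$.
As in \cite{A}, it comes with a conflict rule, which replaces a formula containing the empty clause by $\{\emptyset\}$.

\begin{lemma}\label{lem:unit}
Exhaustive unit is SP and SL.
\end{lemma}
\begin{proof}
Suppose that a run from $F$ to $F'$ assigns $l_1,\dots,l_k$ in this order, and let $\sigma=\{l_1,\dots,l_k\}$.

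\textit{(SP.)}
Let $\varphi\in\Aut(F)$.
If $F'=\{\emptyset\}$, we are done.
Otherwise $F'=F[\sigma]$, and all its clauses have at least two literals.
The same then holds for $F[\varphi(\sigma)]=\varphi(F')$.
Suppose that some $l_i$ is missing from $\varphi(\sigma)$, and take $i$ least.
The clause of $F$ that forced $l_i$ is a subset of $\{\n{l_1},\dots,\n{l_{i-1}},l_i\}$.
It leaves a clause with at most one literal in $F[\varphi(\sigma)]$, a contradiction.
So $\sigma\subseteq\varphi(\sigma)$.
The sizes agree, hence $\varphi(\sigma)=\sigma$ and $\varphi(F')=F'$.

\textit{(SL.)}
If $\{l\}\in G$, then $G\equiv G[\{l\}]\wedge l$, and the conflict rule preserves equivalence.
Hence $F\equiv F'\wedge\sigma$.
A semantic symmetry of $F'$, extended by the identity, fixes every literal of $\sigma$.
It therefore preserves $F'\wedge\sigma$ up to equivalence.
\end{proof}

\xparagraph{Pure Literals and Blocked Clauses.}
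A literal $l$ is \emph{pure} in $G$ if $\n l$ does not occur in $G$, and the pure rule deletes all clauses containing such an $l$.
A clause $C\in G$ is \emph{blocked} if it has a literal $l$ such that $(C\setminus\{l\})\cup(D\setminus\{\n l\})$ is a tautology whenever $\n l\in D\in G$.
\emph{Blocked clause elimination} (BCE) deletes a blocked clause~\cite{JBH}.

\begin{lemma}\label{lem:bce}
Exhaustive pure and exhaustive BCE are SP.
\end{lemma}
\begin{proof}
Consider an exhaustive run of either rule from $F$ to $F'$, and let $\varphi\in\Aut(F)$.
Then $H=\varphi(F')$ is a subset of $F$ to which the rule does not apply.
Now a clause of $H$ that is blocked, or has a pure literal, in a superset of $H$ has the same property in $H$.
So no step of the run can be the first to delete a clause of $H$.
Hence $\varphi(F')\subseteq F'$, and the sizes agree.
\end{proof}

\xparagraph{Variable Elimination.}
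Say that a clause \emph{avoids} a variable $x$ if it contains neither $x$ nor $\n x$.
\emph{Eliminating} $x$ from $G$ \cite{DP} gives the formula $\VE_x(G)$.
It consists of the clauses of $G$ that avoid $x$ and all clauses $A\cup B$ such that $A$ and $B$ avoid $x$ and $A\cup\{x\},\,B\cup\{\n x\}\in G$.
In particular, a clause containing both $x$ and $\n x$ is simply dropped, so that $x$ does disappear.

\emph{Bounded variable elimination} (BVE) allows this step only if the number of clauses decreases.
Our proofs work equally if literal occurrences are counted or ties are allowed.
\emph{Symmetric variable elimination}~\cite{A} eliminates, one after another, the variables of a union of orbits.

\begin{lemma}\label{lem:ve}
Let $F'$ arise from $F$ by eliminating the variables of $V\subseteq\Var(F)$ in any order.
If $\varphi\in\Aut(F)$ stabilizes $\Lit(V)$ or $\Lit(F')$, then $\varphi(\min F')=\min F'$.
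\end{lemma}
\begin{proof}
Eliminating an absent variable changes nothing.
So if $\varphi$ stabilizes $\Lit(F')$, we may enlarge $V$ to $\Var(F)\setminus\Var(F')$.
Thus assume that $\varphi$ stabilizes $\Lit(V)$.

For every formula $G$ and every clause $C$ that avoids $x$,
\begin{equation}\label{eq:one}
\VE_x(G)\text{ covers }C\iff G\text{ covers both }C\cup\{x\}\text{ and }C\cup\{\n x\}.
\end{equation}
Indeed, if $G$ covers $C$, then both sides hold.
If not, both sides say that there are $A,B\subseteq C$ with $A\cup\{x\},\,B\cup\{\n x\}\in G$.
(When tautologies are banned, $C$ is not one, so $A\cup B$ is not discarded.)

Applying \eqref{eq:one} once for each variable of $V$, we obtain for every clause $C$ over $\Var(F)\setminus V$ that
\[F'\text{ covers }C\iff F\text{ covers }C\cup S\text{ for all }S,\]
where $S$ ranges over the sets that consist of exactly one literal of each variable in $V$.
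The symmetry $\varphi$ preserves $F$, permutes these clauses $C$ and permutes these sets $S$.
Hence it permutes those $C$ that $F'$ covers, and so also the minimal ones among them.
These are the clauses of $\min F'$.
\end{proof}

\begin{corollary}\label{cor:ve}\leavevmode
\begin{enumerate}
\item Any sequence of variable eliminations is WSP.
\item Symmetric variable elimination followed by exhaustive subsumption is SP.
\item The subsumption can be omitted if every eliminated variable is asymmetrical, or if all orders of elimination give the same formula.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $F'$ arise from $F$ by eliminating $v_1,\dots,v_m$, and let $\varphi\in\Aut(F)$.
If $\varphi$ stabilizes $\Lit(F')$, then Lemma~\ref{lem:ve} gives $\varphi(F')\equiv\varphi(\min F')=\min F'\equiv F'$, which is the first claim.
In the second claim, the output is $\min F'$ and $\varphi$ stabilizes the eliminated literals, so the lemma applies directly.
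For the third, $\varphi(F')$ arises from $\varphi(F)=F$ by eliminating the variables of $\varphi(v_1),\dots,\varphi(v_m)$.
This is the original sequence in the first case and a reordering of it in the second, so $\varphi(F')=F'$.
\end{proof}

In general, subsumption cannot be omitted.

\begin{lemma}\label{lem:false}
Symmetric variable elimination is not SP, however the order of elimination is chosen.
\end{lemma}
\begin{proof}
The formula
\[F=(x\vee y)\wedge(x\vee\n y)\wedge(\n x\vee y)\wedge(\n x\vee a)\wedge(\n x\vee b)\wedge(\n y\vee c)\wedge(\n y\vee d)\]
has the syntactic symmetry $\varphi=(x\;y)(a\;c)(b\;d)$.
Only $x$ and $y$ occur with both signs, so $\{x,y\}$ is an orbit.
Eliminating $x$ gives
\[(y)\wedge(y\vee a)\wedge(y\vee b)\wedge(\n y\vee a)\wedge(\n y\vee b)\wedge(\n y\vee c)\wedge(\n y\vee d),\]
together with $(y\vee\n y)$ if tautologies are allowed.
(Even resolving with that clause would give nothing new.)
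Eliminating $y$ then gives
\[F'=(a)\wedge(b)\wedge(c)\wedge(d)\wedge(a\vee b)\wedge(a\vee c)\wedge(a\vee d)\wedge(b\vee c)\wedge(b\vee d).\]
This contains $(a\vee b)$ but not its image $(c\vee d)$.
The other order gives $\varphi(F')$, which contains $(c\vee d)$ but not $(a\vee b)$.
\end{proof}

Here $\varphi$ stabilizes $\Lit(F')$, so the example contradicts both Lemma~14 and Corollary~15 of \cite{A}.
Lemma~\ref{lem:ve} and Corollary~\ref{cor:ve} are their corrected forms.
The preprocessor of \cite{A} is not affected, since it eliminates only asymmetrical variables.

\xparagraph{A Cycle of Implications.}
One construction gives the remaining negative entries.
For sets $P,Q$ of variables, let $P\to Q$ stand for all clauses $(\n p\vee q)$ with $p\in P$ and $q\in Q$.
Take disjoint sets $X,Y,Z$ of three variables each, and let $K$ be the formula
\[X\to Y\to Z\to X.\]
Its only models are the two constant assignments, and it has no pure literals and no subsumed clauses.
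Every resolvent of two of its clauses is an implication between two different sets, directed against the cycle.
It is thus neither a tautology nor a clause of $K$.
Hence no clause is blocked, and eliminating any variable replaces six binary clauses by nine.
So none of pure, subsumption, BCE and BVE applies to $K$.

\begin{lemma}\label{lem:cycle}
Pure, BCE and BVE are not SL, whether applied once or exhaustively.
Symmetric variable elimination is not SL, with or without subsequent subsumption.
BVE is not SP, whether applied once or exhaustively.
\end{lemma}
\begin{proof}
Let $y\in Y$ and let $w$ be a new variable.

\textit{(Not SL.)}
In $F=K\wedge(w\vee y)$, the literal $w$ is pure.
It is also asymmetrical, since no other variable occurs just once.
So each of the rules can turn $F$ into $K$ and stop there.
Negating all variables of $K$ is a semantic symmetry of $K$.
Its extension maps the model of $F$ in which only $w$ is false to the all-false assignment, which violates $(w\vee y)$.

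\textit{(Not SP.)}
Let $F$ consist of
\[Z\to X,\qquad X\to Y\setminus\{y\}\to Z,\qquad X\to\{w\}\to\{y\}\to Z.\]
Exchanging $X$ with $Z$ and $w$ with $y$ reverses each of these three chains, and negating all variables reverses them back.
So $F$ has a syntactic symmetry that maps $y$ to $\n w$.
Eliminating $w$ replaces four binary clauses by three and gives $K$, in which $y$ occurs and $w$ does not.
\end{proof}

All entries of Table~\ref{tab} are now established, and with Corollary~\ref{cor:ve} this proves Theorem~\ref{thm:main}.

\section{Conclusion and Open Questions}
Apart from one entry, Anders's classification holds as stated and has a short proof from the definitions.
Eliminating a union of orbits always leaves the minimal clauses invariant, so any loss of syntactic symmetry is confined to subsumed clauses.
A preprocessor can therefore eliminate nontrivial orbits safely, provided that it then removes all subsumed clauses.

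It would be useful to know whether a cheaper cleanup suffices.
We have also not considered rules that introduce new variables, which lie outside the definitions used here.

\end{document}
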